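# How Far from an Embedded Manifold Can Persistently Excited Kernel Centers Lie?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel adaptive estimators are persistently excited when the state regularly visits small enough neighborhoods of the kernel centers. In practice the centers lie near the invariant manifold that carries the state, but not on it. For Matérn kernels of order $\nu>1$, we show that the tolerable offset depends on the smoothness of that manifold. Let the centers be at least $2q$ apart, with $q$ small, and consider offsets below $q$. Over closed orbits with a fixed, sufficiently large $C^r$ bound, the worst-case tolerable offset has exact order $q^{\nu+1/2}$ for $1<r\le\nu+\frac12$, and $q^{2\nu+1-r}$ for $\nu+\frac12\le r\le2\nu$. For $r>2\nu$, every fixed fraction $\theta<1$ of $q$ is tolerable. In this last case we also find the exact worst-case order of the excitation level as a function of the offset. We prove a corresponding law for $k$-dimensional manifolds in $\mathbb R^d$ and show that it is sharp when $d\ge2k$, except possibly at $r=2\nu$. A planar oscillator with a stable limit cycle illustrates the loss of excitation.

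## I. Introduction

Adaptive estimation in a reproducing kernel Hilbert space (RKHS) represents an unknown nonlinearity by kernel functions placed at finitely many centers. The coefficients can be identified when a persistence of excitation (PE) condition holds. Designers are advised to put the centers on the positive limit set of the plant, or as close to it as possible [2]. Since that set is known only approximately, it matters how close is close enough.

### A. PE Conditions and the Placement of Centers

Kurdila, Narcowich and Ward [3] and Gorinevsky [4] show that radial basis functions are persistently excited by inputs that keep returning to neighborhoods of their centers. Wang and Hill treat recurrent trajectories and lattice centers [5], and Zheng and Wang relate the excitation level to the spacing of the centers [6].

Paruchuri, Guo and Kurdila [1] extend the visitation criterion to continuous, strictly positive definite kernels on embedded manifolds. Their radius $\epsilon$ must meet two requirements. It must be less than half the minimal distance between centers [1, Condition 1]. It must also be so small that a perturbed Grammian matrix stays invertible [1, Lemma 1]. The second requirement comes from a continuity argument and is not quantified. In their example, a planar oscillator with the Matérn kernel of order $3/2$, they point out that this radius must be known before centers outside the limit set can be used.

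Related matrices are studied in approximation theory. Quak, Sivakumar and Ward consider least squares problems with data sites near the centers [7]. Wenzel and Iske obtain spectral estimates for Sobolev kernel matrices when all sites undergo one small common shift [8]. To our knowledge, none of these works determines the tolerable offset from an invariant manifold or relates it to the smoothness of the manifold.

Our proofs adapt three known ideas. Complex singularities of radial functions are used to prove unisolvence in [9]. Dense samples are used as norming sets in [10]. Our selection of dominant centers resembles the selection of good intervals in [11].

### B. Summary of New Results

Consider a Matérn kernel of order $\nu>1$ and $n$ centers that are at least $2q$ apart, with $q$ small. Suppose they lie within distance $\epsilon\le\theta q$ of a compact $C^r$ manifold $M$, where $\theta<1$ and $r>1$.

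The first result, Theorem 1, gives the sufficient condition
$$n\,q^r(\epsilon+q^r)\le c\,q^{2\nu}.$$
Under this condition, a trajectory that regularly visits all geodesic balls of $M$ whose radius is a small fixed multiple of $q$ is persistently exciting. On a smooth periodic orbit, the inequality and the visits are both automatic for small $q$. There, Condition 1 of [1] with a fixed margin suffices by itself. Theorem 1 also bounds the excitation level from below, and Theorem 2 shows that these bounds are attained up to constants.

The second result, Theorem 3, determines the order of the offset at which PE can be lost entirely. For closed orbits and the kernel used in [1], the law is as follows.

| Uniform bound on the orbit | Worst-case tolerable offset below $q$ |
|---|---|
| $C^r$, $1<r\le2$ | order $q^2$ |
| $C^r$, $2\le r\le3$ | order $q^{4-r}$ |
| $C^r$, $r>3$ | $(1-o(1))\,q$ |

The first row also limits every criterion that uses only visits to balls about the centers in the ambient space.

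Section II fixes the setting. Section III proves the sufficient condition, and Section IV proves that it is sharp. Section V realizes the loss of PE in an oscillator, and Section VI concludes.

## II. Review of Adaptive Estimation with Matérn Kernels

### A. The Kernel

Fix $\nu>1$. On $\mathbb R^d$, let $\mathcal K(x,y)=\Psi(|x-y|^2)$, where $\Psi(u)=u^{\nu/2}K_\nu(\sqrt u)$ and $K_\nu$ is the modified Bessel function. Another normalization or length scale changes only the constants below.

The RKHS $\mathcal H$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, and we write $\|\cdot\|$ for the RKHS norm. Since $\nu>1$, its elements are continuously differentiable, and
$$\sup|\nabla g|\lesssim\|g\|.\tag{1}$$
For centers $\Omega_n=\{x_1,\dots,x_n\}$, the space $\mathcal H_{\Omega_n}$ consists of the functions $g=\sum_i\alpha_i\mathcal K(x_i,\cdot)$. We write $|\alpha|$ for the Euclidean norm of the coefficients.

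If the centers are at least $2q$ apart and $q\le1$, the smallest eigenvalue of the Grammian matrix is at least a constant times $q^{2\nu}$ [12, Ch. 12]. Hence
$$\|g\|\gtrsim q^\nu|\alpha|,\qquad \sum_i g(x_i)^2\gtrsim q^{2\nu}\|g\|^2.\tag{2}$$

The series for $K_\nu$ gives
$$\Psi(u)=E_0(u)+\sigma(u)E_1(u),\qquad 
\sigma(u)=\begin{cases}u^\nu,&\nu\notin\mathbb N,\\ u^\nu\log u,&\nu\in\mathbb N,\end{cases}\tag{3}$$
where $E_0,E_1$ are entire and $E_1(0)\ne0$. We use principal branches on $\mathbb C\setminus(-\infty,0]$.

We also need a rescaled form of (3). For $\rho>0$, let $\pi_\rho(W)$ consist of the Taylor terms of $E_0(\rho^2W)$ of degree at most $\nu$. When $\nu\in\mathbb N$, add to it the term $E_1(0)\rho^{2\nu}\log(\rho^2)W^\nu$. Define $\Psi_\rho$ by
$$\Psi(\rho^2W)=\pi_\rho(W)+\rho^{2\nu}\Psi_\rho(W).\tag{4}$$
By (3), $\Psi_\rho$ and $\Psi_\rho'$ are bounded on bounded subsets of the slit plane, uniformly for bounded $\rho$. On these sets, $\Psi_\rho\to E_1(0)\sigma$ uniformly as $\rho\to0$.

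### B. The Estimator and Persistence of Excitation

As in [1], the plant and estimator are
$$\dot x=Ax+Bf(x),\qquad \dot{\hat x}=A\hat x+B\hat f_n(t,x),\tag{5}$$
where $A$ is Hurwitz, $f\in\mathcal H$, and $\hat f_n(t,\cdot)\in\mathcal H_{\Omega_n}$. In both the gradient law and the dead-zone law of [1], the rate of change of $\hat f_n$ is a function of $x$ and $x-\hat x$.

**Definition 1.** A trajectory *persistently excites* $\mathcal H_{\Omega_n}$ with level $\gamma>0$ if there are $T$ and $\Delta$ such that
$$\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ge\gamma\|g\|^2$$
for all $t\ge T$ and $g\in\mathcal H_{\Omega_n}$.

This is the finite-dimensional form of the second PE condition in [1]. We say that a trajectory *visits a set regularly* if, for some $T$, $\Delta$ and $\tau_0>0$, it spends time at least $\tau_0$ in the set during each window $[t,t+\Delta]$ with $t\ge T$.

### C. Centers near a Manifold

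For noninteger $r$, the symbol $C^r$ denotes the Hölder class.

**Definition 2.** Fix $1\le k<d$, $r>1$ and $\Lambda\ge1$. The class $\mathcal M(r,\Lambda)$ consists of the compact, connected, embedded $k$-dimensional $C^1$ submanifolds $M\subset\mathbb R^d$ without boundary that satisfy the following.

1. The diameter and the volume of $M$ are at most $\Lambda$.
2. For each $p\in M$ there is a map $\chi_p$ from the ball of radius $1/\Lambda$ in $\mathbb R^k$ into $M$ such that $\chi_p(0)=p$, the derivative $D\chi_p(0)$ is an isometry, and $\|\chi_p-p\|_{C^r}\le\Lambda$.

Every compact, connected $C^r$ submanifold without boundary belongs to this class for some $\Lambda$.

**Definition 3.** The centers are *$(q,\epsilon)$-placed* if $|x_i-x_j|\ge2q$ for $i\ne j$ and $\operatorname{dist}(x_i,M)\le\epsilon$ for all $i$. They are *identifiable on $M$* if no nonzero element of $\mathcal H_{\Omega_n}$ vanishes on $M$.

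Throughout, constants may depend on $d,k,\nu,r,\Lambda$ and on a margin $\theta\in(0,1)$. They never depend on $q$, $\epsilon$, $n$ or the particular $M$. The symbol $o(1)$ refers to $q\to0$, with the same uniformity.

Suppose that $\epsilon\le\theta q$, and let $p_i$ be a point of $M$ nearest to $x_i$. The open Euclidean balls of radius $(1-\theta)q$ about the $p_i$ are disjoint. For small $q$, each contains a piece of $M$ of volume $\gtrsim q^k$. Therefore
$$n\lesssim q^{-k}.\tag{6}$$

The next two lemmas follow from the visitation argument of [1], [3].

**Lemma 1.** *Suppose that a trajectory lies in $M$ and visits every nonempty relatively open subset of $M$ regularly. It persistently excites $\mathcal H_{\Omega_n}$ if and only if the centers are identifiable on $M$.*

*Proof.* Necessity is immediate. If the centers are identifiable, there are $n$ points of $M$ whose evaluation functionals form a basis of the dual of $\mathcal H_{\Omega_n}$. By continuity, these points have disjoint compact neighborhoods such that $\sum_i g(y_i)^2\ge c'\|g\|^2$ whenever one point $y_i$ is chosen in each. Here $c'>0$ may depend on the centers. Choose $y_i$ to minimize $g^2$ over its neighborhood, and integrate over the visits. ∎

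**Lemma 2.** *There is $c>0$ such that $(q,\epsilon)$-placed centers with $q\le1$ and $\sqrt n\,\epsilon\le cq^\nu$ are identifiable on $M$.*

*Proof.* If $g$ vanishes on $M$, then $|g(x_i)|\lesssim\epsilon\|g\|$ by (1). By (2), $q^\nu\|g\|\lesssim\sqrt n\,\epsilon\|g\|$. For small $c$ this forces $g=0$. ∎

By (6), Lemma 2 allows offsets of order $q^{\nu+k/2}$. We now use the smoothness of $M$ to go further.

## III. Sufficient Condition for PE

In this section $M\in\mathcal M(r,\Lambda)$, the centers are $(q,\epsilon)$-placed with $q\le1$ and $\epsilon\le\theta q$, and $g=\sum_j\alpha_j\mathcal K(x_j,\cdot)$.

The argument uses a complexified tangent line through $p_i$. On this line, the $i$th kernel function has a singularity within distance $\theta q$ of $p_i$. All the others are holomorphic up to distance $(2-\theta)q$. The first lemma shows that bounded holomorphic terms cannot hide such a singularity.

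**Lemma 3.** *Fix $b\in(0,1)$, a degree $D$, and a bound $C_0$. There is $c_0>0$ such that*
$$\max_{-b\le z\le b}\big|\sigma(z^2+t^2)+\Pi(z)+H(z)\big|\ge c_0$$
*for every $t\in[0,\theta]$, every polynomial $\Pi$ of degree at most $D$, and every $H$ that is holomorphic with $|H|\le C_0$ on the open unit disc.*

*Proof.* Suppose that the maximum tends to zero along a sequence of triples. The polynomials are then bounded on $[-b,b]$. By finite dimensionality and Montel's theorem, a subsequence of the triples converges. Thus, for some $t\in[0,\theta]$, the function $\sigma(z^2+t^2)$ agrees on $[-b,b]$ with a function $h$ that is holomorphic on the unit disc.

If $t=0$, this is impossible, because $\sigma(z^2)$ is not $C^\infty$ at the origin of the real line. If $t>0$, the identity extends to $|z|<t$, so $h(\mathrm iy)=\sigma(t^2-y^2)$ for $0\le y<t$. Some derivative of the right side is unbounded as $y\uparrow t$. This contradicts holomorphy of $h$ at $\mathrm it$. ∎

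To measure the influence of neighboring coefficients, set
$$a_i=\sum_j|\alpha_j|\big(1+|x_i-x_j|/q\big)^{-d-1}.$$
The weights have bounded row and column sums because the centers are separated. Schur's test gives
$$\sum_i a_i^2\lesssim|\alpha|^2.\tag{7}$$
Fix an integer $m\ge2\nu+d+1$.

**Lemma 4.** *For each $i$, on the ball $|X|\le1$ of $\mathbb R^d$,*
$$g(p_i+qX)=P_i(X)+q^{2\nu}R_i(X),$$
*where $P_i$ is a polynomial of degree less than $m$ and $\|R_i\|_{C^1}\lesssim a_i$. Moreover, if $e$ is a unit tangent vector to $M$ at $p_i$ and $t_i=|x_i-p_i|/q$, then*
$$R_i(ze)=\alpha_i\Psi_q(z^2+t_i^2)+H(z),\qquad -1<z<1,\tag{8}$$
*where $H$ is holomorphic with $|H|\lesssim a_i$ on the unit disc.*

*Proof.* Put $X_j=(x_j-p_i)/q$. By (4), the $i$th kernel function equals a polynomial of degree at most $2\nu$ plus $q^{2\nu}\Psi_q(|X-X_i|^2)$. The function $\Psi_q(|X-X_i|^2)$ is bounded in $C^1$. Since $X_i$ is normal to $M$ at $p_i$, we have $|ze-X_i|^2=z^2+t_i^2$. This gives the first term of (8).

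Now let $j\ne i$. Then $|X_j|\ge2-\theta>1$ and $|X_j|\asymp1+|x_i-x_j|/q$. Apply (4) with $\rho=q|X_j|\le\Lambda+1$. Up to a polynomial of degree at most $2\nu$, the $j$th kernel function is
$$q^{2\nu}|X_j|^{2\nu}\,G_j(X/|X_j|),\qquad G_j(V)=\Psi_\rho\Big(\big|V-X_j/|X_j|\big|^2\Big).$$
On the ball $|V|\le1/(2-\theta)$, the argument of $\Psi_\rho$ stays in a compact subset of $(0,\infty)$. By Cauchy's estimates, the derivatives of $G_j$ of each fixed order are uniformly bounded there.

For a suitable angle $\phi$,
$$G_j(\zeta e)=\Psi_\rho\big((1-\zeta \mathrm e^{\mathrm i\phi})(1-\zeta \mathrm e^{-\mathrm i\phi})\big).$$
When $|\zeta|<1$, both factors have positive real part, so their product lies in the slit plane. Hence $\zeta\mapsto G_j(\zeta e)$ extends holomorphically to the unit disc, with a uniform bound.

Subtract from $G_j$ its Taylor polynomial of degree $m-1$ at the origin, and evaluate the remainder at $X/|X_j|$. As a function of $X$, the result is $O(|X_j|^{-m})$ in $C^1$ on the real unit ball. Its holomorphic extension along $X=ze$ obeys the same bound for $|z|<1$. Collect all the polynomials in $P_i$. The remainders have the asserted bounds, since
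$$\sum_{j\ne i}|\alpha_j||X_j|^{2\nu-m}\lesssim a_i.\qquad∎$$

We call $Y\subset M$ *$h$-dense* if every point of $M$ is within geodesic distance $h$ of $Y$.

**Lemma 5.** *There are $\eta,q_0>0$ with the following property. If $q\le q_0$, the finite set $Y\subset M$ is $\eta q$-dense, and $S^2=\sum_{y\in Y}g(y)^2$, then*
$$q^{2\nu}|\alpha|\lesssim S+\sqrt n\,q^r\|g\|,\tag{9}$$
$$\Big(\sum_i g(x_i)^2\Big)^{1/2}\lesssim S+\sqrt n\,(q^r+\epsilon)\|g\|.\tag{10}$$

*Proof. Step 1: restriction to $M$.* Let $b=(1-\theta)/8$ and $L=D\chi_{p_i}(0)$. For $Z\in\mathbb R^k$ with $|Z|\le2b$, put
$$X(Z)=\big(\chi_{p_i}(qZ)-p_i\big)/q.$$
Let $Q$ be the Taylor polynomial of $X$ at the origin of degree $\lceil r\rceil-1$. Then
$$|X(Z)-Q(Z)|\lesssim q^{r-1},\qquad |X(Z)-LZ|=o(1).$$
For small $q$, both $X(Z)$ and $Q(Z)$ have norm at most $4b$.

By (1) and Lemma 4, $|\nabla P_i|\lesssim q\|g\|+q^{2\nu}a_i$ on the unit ball. Define
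$$\Pi_i=q^{-2\nu}P_i\circ Q,\qquad F_i(Z)=\Pi_i(Z)+R_i(LZ).$$
The polynomial $\Pi_i$ has degree at most $D=m\lceil r\rceil$, and
$$\big|g(\chi_{p_i}(qZ))-q^{2\nu}F_i(Z)\big|\lesssim q^r\|g\|+o(1)\,q^{2\nu}a_i.\tag{11}$$

*Step 2: use of the samples.* Let $F_i^*=\max_{|Z|\le b}|F_i(Z)|$. Let $s_i$ be the maximum of $|g(y)|$ over those $y\in Y$ with $|y-p_i|\le4bq$. These balls are disjoint, so $\sum_i s_i^2\le S^2$.

Take $\eta\le b/4$. For small $q$, the map $\chi_{p_i}$ is a chart on the ball of radius $2bq$, and it distorts lengths by a factor of at most two. So for each $|Z|\le b$ there is $Z'$ with $|Z-Z'|\le2\eta$ and $\chi_{p_i}(qZ')\in Y$.

On $|Z|\le b$ we have $|\Pi_i|\lesssim F_i^*+a_i$. All norms on polynomials of degree at most $D$ are equivalent. Therefore $F_i$ has Lipschitz constant $\lesssim F_i^*+a_i$ on $|Z|\le2b$. Comparing $F_i(Z)$ with $F_i(Z')$ and using (11), we obtain
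$$F_i^*\lesssim q^{-2\nu}\big(s_i+q^r\|g\|\big)+o(1)a_i+\eta(F_i^*+a_i).$$
For small $\eta$, this yields
$$F_i^*\lesssim q^{-2\nu}\big(s_i+q^r\|g\|\big)+(\eta+o(1))\,a_i,\tag{12}$$
with an implied constant that is independent of $\eta$.

*Step 3: dominant centers.* Call $i$ dominant if $a_i\le J|\alpha_i|$. By (7), we can fix the constant $J$ so that the other indices contribute at most $|\alpha|^2/2$ to $\sum_i\alpha_i^2$.

For a dominant $i$ with $\alpha_i\ne0$, restrict $F_i$ to a line through the origin and divide by $E_1(0)\alpha_i$. By (8) and the convergence $\Psi_q\to E_1(0)\sigma$, Lemma 3 applies up to an error $o(1)$, with $C_0$ proportional to $J$. Hence $F_i^*\ge c_1|\alpha_i|$ for small $q$, where $c_1>0$ is independent of $\eta$.

Choose $\eta$ and $q_0$ so small that the last term of (12), including its implied constant, is at most $c_1|\alpha_i|/2$ for dominant $i$. For these indices,
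$$q^{2\nu}|\alpha_i|\lesssim s_i+q^r\|g\|.$$
Squaring and summing proves (9).

Finally, $g(p_i)=q^{2\nu}F_i(0)$ for every $i$. By (1) and (12),
$$|g(x_i)|\lesssim s_i+(q^r+\epsilon)\|g\|+q^{2\nu}a_i.$$
Now (7) and (9) give (10). ∎

**Theorem 1.** *Let $\nu>1$, $r>1$ and $0<\theta<1$. There are $c,\eta,q_0>0$ such that the following holds. Suppose that $M\in\mathcal M(r,\Lambda)$, that the centers are $(q,\epsilon)$-placed with $q\le q_0$ and $\epsilon\le\theta q$, and that*
$$n\,q^r(\epsilon+q^r)\le c\,q^{2\nu}.\tag{13}$$
*Then, for every finite $\eta q$-dense set $Y\subset M$ and every $g\in\mathcal H_{\Omega_n}$,*
$$\sum_{y\in Y}g(y)^2\gtrsim\max\Big\{q^{4\nu}|\alpha|^2,\ \frac{q^{2\nu}\|g\|^2}{1+n\epsilon^2q^{-2\nu}}\Big\}.\tag{14}$$
*In particular, the centers are identifiable on $M$.*

*Suppose also that a trajectory spends time at least $\tau_0>0$ in every closed geodesic ball of radius $\eta q/4$ during each window $[t,t+\Delta]$ with $t\ge T$. Then $\int_t^{t+\Delta}g(x(\tau))^2d\tau$ is at least a constant times $\tau_0$ times the right side of (14). Thus the trajectory persistently excites $\mathcal H_{\Omega_n}$.*

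*Proof.* Set $u=\sqrt n\,q^{r-\nu}$, $v=\sqrt n\,\epsilon q^{-\nu}$ and $\bar S=q^{-\nu}S$. Then (13) reads $u(u+v)\le c$. The reproducing property and Lemma 5 give
$$\|g\|^2=\sum_i\alpha_ig(x_i)\lesssim\big(\bar S+u\|g\|\big)\big(\bar S+(u+v)\|g\|\big).$$
For small $c$ we have $u\le1$, and the term $u(u+v)\|g\|^2$ can be absorbed on the left. It follows that $\|g\|\lesssim(1+v)\bar S$. Substituting this into (9) gives
$$q^\nu|\alpha|\lesssim(1+u+uv)\bar S\lesssim\bar S.$$
These are the two bounds in (14).

For the last assertion, take a maximal subset of $M$ whose points are at geodesic distance at least $3\eta q/4$ from each other. The closed balls of radius $\eta q/4$ about these points are disjoint. Choose a minimizer of $g^2$ in each ball. The minimizers form an $\eta q$-dense set $Y$, and the integral over a window is at least $\tau_0\sum_{y\in Y}g(y)^2$. ∎

**Corollary 1.** *Let $k=1$, $r>2\nu$ and $\theta<1$. Suppose that $M\in\mathcal M(r,\Lambda)$ is the orbit of a periodic trajectory with period $\Delta$ and speed at most $v_0$. For all sufficiently small $q$, every $(q,\epsilon)$-placed set with $\epsilon\le\theta q$ is persistently excited, and*
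$$\int_t^{t+\Delta}g(x(\tau))^2d\tau\gtrsim\frac1{v_0}\max\Big\{q^{4\nu+1}|\alpha|^2,\ \frac{q^{2\nu+1}\|g\|^2}{1+\epsilon^2q^{-2\nu-1}}\Big\}.\tag{15}$$

*Proof.* By (6), the left side of (13) is $O(q^r)=o(q^{2\nu})$. During one period the state traverses every arc of length $\eta q/2$, so we may take $\tau_0=\eta q/(2v_0)$. ∎

Remarks on Theorem 1:

1. The margin $\theta<1$ is needed. Suppose that $M$ lies in a hyperplane with unit normal $e$, and take the two centers $p\pm qe$ with $p\in M$. Their kernel functions coincide on $M$.
2. In (15), the bound in the coefficient norm does not depend on the offset. The bound in the RKHS norm begins to fall at $\epsilon\asymp q^{\nu+1/2}$. The next section shows that this fall does occur.
3. Lemma 3 uses compactness, so we obtain orders but no numerical values for the constants.

## IV. Sharpness of the Sufficient Condition

Assume that $d\ge2k$. For $\vartheta\in(\mathbb R/2\pi\mathbb Z)^k$, let
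$$\iota(\vartheta)=(\cos\vartheta_1,\sin\vartheta_1,\dots,\cos\vartheta_k,\sin\vartheta_k,0,\dots,0).$$
Let $M_0$ be the image of $\iota$, which is the unit circle when $k=1$. We place two interleaved layers of centers on opposite sides of $M_0$.

For $\rho,\rho'\in[\frac12,2]$, define
$$\kappa(\rho,\rho',\vartheta)=\mathcal K\big(\rho\iota(\vartheta),\rho'\iota(0)\big)=\Psi(U),$$
where
$$U=k(\rho-\rho')^2+4\rho\rho'\sum_l\sin^2(\vartheta_l/2).$$
Let $\bar\kappa(\rho,\rho')>0$ be the mean of $\kappa$ over $\vartheta$. Let $\mathcal G$ be the grid of $N^k$ angle vectors with spacing $2\pi/N$, and define $\Xi$ by
$$N^{-k}\sum_{a\in\mathcal G}\kappa(\rho,\rho',\vartheta-a)=\bar\kappa(\rho,\rho')+\Xi(\rho,\rho',\vartheta).$$

**Lemma 6.** *The function $\bar\kappa$ belongs to $C^s$ for every $0\le s<2\nu+k$. For fixed $0\le s<2\nu$,*
$$\|\Xi\|_{C^s}\lesssim N^{s-2\nu-k}.\tag{16}$$
*For fixed $s>2\nu$ and $0<\delta\le\frac12$, on the slab $|\rho-1|\le\delta/2$,*
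$$\|\Xi(\cdot,1\pm\delta,\cdot)\|_{C^s}\lesssim N^{-k}\delta^{2\nu-s}.\tag{17}$$

*Proof.* Let $\psi$ be smooth on $[0,\infty)$, equal to one near zero, and supported in $[0,1]$. Put
$$\omega(u)=\sigma(u)\psi(u)-4^{-\nu}\sigma(4u)\psi(4u).$$
Near zero, $\omega$ vanishes if $\nu\notin\mathbb N$ and equals $-u^\nu\log4$ otherwise. So $\omega$ is smooth. Telescoping gives
$$\sigma(u)\psi(u)=\sum_\lambda\lambda^{2\nu}\omega(u/\lambda^2),\qquad \lambda=1,\tfrac12,\tfrac14,\dots.$$
By (3), $\kappa=\sum_\lambda\kappa^\lambda$. Here $\kappa^\lambda=\lambda^{2\nu}\omega(U/\lambda^2)E_1(U)$ for $\lambda<1$, and $\kappa^1$ is a fixed smooth function.

For $\lambda<1$, the support of $\kappa^\lambda$ lies in $\{U\le\lambda^2\}$. On this set $|\rho-\rho'|\le\lambda$, $|\vartheta|\lesssim\lambda$ and $|\nabla U|\lesssim\lambda$. Thus derivatives of $\kappa^\lambda$ of order $l$ are $O(\lambda^{2\nu-l})$, and those of its mean are $O(\lambda^{2\nu+k-l})$. Interpolating between integer orders and summing over $\lambda$ proves the assertion about $\bar\kappa$.

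Let $\Xi^\lambda$ be the contribution of $\kappa^\lambda$ to $\Xi$. If $N\lambda\le1$, only a bounded number of terms in the grid sum are nonzero at any point.

If $N\lambda>1$, we use the Fourier series in $\vartheta$. The function $\Xi^\lambda$ retains only the frequencies $\xi\in N\mathbb Z^k\setminus\{0\}$. Integration by parts bounds the Fourier coefficients of a derivative of $\kappa^\lambda$ of order $l$ by $O(\lambda^{2\nu+k-l}(\lambda|\xi|)^{-j})$, for every $j$.

In both cases, after interpolation,
$$\|\Xi^\lambda\|_{C^s}\lesssim N^{-k}\lambda^{2\nu-s}(1+N\lambda)^{-j}$$
for all fixed $s\ge0$ and $j$. Summation gives (16). On the slab, only the scales $\lambda\ge\delta/2$ contribute, which gives (17). ∎

Let $N=\lfloor1/q\rfloor$, $0\le\delta\le q$ and $\vartheta_*=(\pi/N,0,\dots,0)$. Take the $n=2N^k$ centers
$$x_a^+=(1+\delta)\iota(a),\qquad x_a^-=(1-\delta)\iota(a+\vartheta_*),\qquad a\in\mathcal G.\tag{18}$$
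Their mutual distances are at least $2(1-\delta)\sin(\pi/2N)$, which exceeds $2q$ for small $q$. Define
$$g=N^{-k}\sum_{a\in\mathcal G}\big[\mathcal K(x_a^+,\cdot)-\mu\,\mathcal K(x_a^-,\cdot)\big],\qquad \mu=\frac{\bar\kappa(1,1+\delta)}{\bar\kappa(1,1-\delta)}.\tag{19}$$
Then
$$g(\rho\iota(\vartheta))=g_0(\rho)+\Xi(\rho,1+\delta,\vartheta)-\mu\,\Xi(\rho,1-\delta,\vartheta-\vartheta_*),\tag{20}$$
where $g_0(\rho)=\bar\kappa(\rho,1+\delta)-\mu\bar\kappa(\rho,1-\delta)$. By the choice of $\mu$, we have $g_0(1)=0$.

**Lemma 7.** *For small $\delta>0$, we have $g_0'(\rho)\gtrsim\delta$ on $|\rho-1|\le\delta$, and $\|g\|\gtrsim\delta$. If $r<2\nu+k-1$, then $\|g_0\|_{C^r}\lesssim\delta$.*

*Proof.* The last assertion follows from $\bar\kappa\in C^{r+1}$ and $\mu=1+O(\delta)$. Since $\bar\kappa\in C^2$, we have, uniformly on $|\rho-1|\le\delta$ as $\delta\to0$,
$$\frac{g_0'(\rho)}{\delta}\longrightarrow2\,\frac{\bar\kappa\,\partial_1\partial_2\bar\kappa-\partial_1\bar\kappa\,\partial_2\bar\kappa}{\bar\kappa}\bigg|_{(1,1)}.$$
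The numerator is the Gram determinant of two bounded functionals on $\mathcal H$: the mean over $M_0$, and the mean of $\partial_\rho$ over $M_0$. They are linearly independent, because $\mathcal H$ contains all smooth compactly supported functions. So the limit is positive. The second functional takes the value $g_0'(1)$ at $g$, and hence $\|g\|\gtrsim\delta$. ∎

**Theorem 2.** *Let $\nu>1$, $d\ge2k$ and $M=M_0$. For all small $q$ and all $0\le\epsilon<q$, there are $n\asymp q^{-k}$ centers that are $(q,\epsilon)$-placed, and a nonzero $g\in\mathcal H_{\Omega_n}$, such that*
$$q^{-k}\max_{M_0}g^2\lesssim\min\Big\{q^{4\nu}|\alpha|^2,\ \frac{q^{2\nu}\|g\|^2}{1+n\epsilon^2q^{-2\nu}}\Big\}.$$
*Thus both bounds in (14) are attained up to constants when $Y$ has $O(q^{-k})$ points. Both bounds in (15) are attained for uniform motion on the circle.*

*Proof.* Use (18) and (19) with $\delta=\epsilon/\sqrt k$. By (16) and (20), $|g|\lesssim q^{2\nu+k}$ on $M_0$. The left side is therefore $O(q^{4\nu+k})$. On the other hand, $|\alpha|^2\asymp q^k$. By (2) and Lemma 7, $\|g\|^2\gtrsim q^{2\nu+k}+\epsilon^2$. So both terms on the right are $\gtrsim q^{4\nu+k}$. ∎

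We now turn to the complete loss of excitation. Let $\epsilon_*(q)$ be the supremum of those $\epsilon\in[0,q)$ for which every $(q,\epsilon)$-placed set is identifiable, for every $M\in\mathcal M(r,\Lambda)$. The restriction $\epsilon<q$ corresponds to Condition 1 of [1]. By Lemma 1, $\epsilon_*(q)$ is the worst-case threshold for PE along trajectories in $M$ that regularly visit all its nonempty open subsets.

Define
$$\beta_1=\begin{cases}2\nu+k-r,&r\le2\nu,\\[2pt] \dfrac{k}{r+1-2\nu},&r>2\nu,\end{cases}\qquad 
\beta=\max\Big\{1,\ \min\big\{\nu+\tfrac k2,\ \beta_1\big\}\Big\}.$$

**Theorem 3.** *Let $\nu>1$ and $r>1$. The following hold as $q\to0$.*

1. *$\epsilon_*(q)\gtrsim q^\beta$.*
2. *If $r>2\nu+k-1$, then $\epsilon_*(q)/q\to1$.*
3. *Suppose that $d\ge2k$, that $\Lambda$ exceeds a constant depending on $d,k,\nu,r$, and that $k=1$ or $r\ne2\nu$. Then $\epsilon_*(q)\asymp q^\beta$.*

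*Proof. Part 1.* Let $\epsilon=c'q^\beta$ with $c'\le\frac12$ small. Then (6) holds with $\theta=\frac12$. If $\beta=\nu+k/2$, Lemma 2 applies. Otherwise $\beta=\max\{1,\beta_1\}<\nu+k/2$, and there are two cases.

If $r\le2\nu$, then $\beta=2\nu+k-r$ and $r>\nu+k/2$. Thus $nq^r\epsilon\lesssim c'q^{2\nu}$ and $nq^{2r}=o(q^{2\nu})$. So (13) holds for small $c'$ and $q$.

If $r>2\nu$, apply Theorem 1 with $q'=2\epsilon\le q$ in place of $q$, and with $\theta=\frac12$. This is allowed because the centers are also $(q',\epsilon)$-placed. Condition (13) then holds as soon as $n\epsilon^{r+1-2\nu}$ is small. By (6) and $\beta\ge\beta_1$, this quantity is $\lesssim(c')^{r+1-2\nu}$.

*Part 2.* Fix any $\theta<1$ and take $\epsilon=\theta q$. The left side of (13) is $O(q^{r+1-k})=o(q^{2\nu})$. Hence $\epsilon_*(q)\ge\theta q$ for small $q$.

*Part 3.* If $r\ge2\nu+k-1$, then $\beta=1$, and $\epsilon_*(q)\le q$ by definition. Assume that $r<2\nu+k-1$. Then $r\ne2\nu$ and $\beta=\min\{\nu+k/2,\beta_1\}>1$. Use (18) and (19) with
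$$\delta=C_*N^{-\beta}=o(q),$$
where $C_*\ge1$ is a large constant. We show that $g$ vanishes on a nearby member of $\mathcal M(r,\Lambda)$.

By Lemma 7,
$$\pm g_0(1\pm\delta/2)\gtrsim\delta^2\ge C_*^2N^{-2\nu-k}.$$
By (16), the other terms in (20) are $O(N^{-2\nu-k})$. For large $C_*$, therefore, $g(\rho\iota(\vartheta))$ is negative at $\rho=1-\delta/2$ and positive at $\rho=1+\delta/2$.

The $\rho$-derivatives of those other terms are $O(N^{1-2\nu-k})=o(\delta)$. So $\partial_\rho g\gtrsim\delta$ throughout the slab $|\rho-1|\le\delta/2$. For each $\vartheta$, the slab thus contains exactly one zero $\rho=\varrho(\vartheta)$.

The function $g(\rho\iota(\vartheta))/\delta$ is bounded in $C^r$ on the slab. For $g_0$, this is Lemma 7. For the other terms it follows from (16), (17) and $\delta\ge N^{-\beta_1}$, because
$$N^{r-2\nu-k}\le\delta\quad\text{if }r<2\nu,\qquad N^{-k}\delta^{2\nu-r}\le\delta\quad\text{if }r>2\nu.$$
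The implicit function theorem gives $\nabla\varrho=-\nabla_\vartheta g/\partial_\rho g$. Differentiating this identity repeatedly bounds $\varrho$ in $C^r$, independently of $q$.

Let $M=\{\varrho(\vartheta)\iota(\vartheta)\}$. This parametrization is injective. Since $\iota$ is orthogonal to its first derivatives, the singular values of the differential are bounded above and below. Linear changes of $\vartheta$ then supply the maps $\chi_p$ of Definition 2. So $M\in\mathcal M(r,\Lambda)$ for a constant $\Lambda$ that is independent of $q$.

Every center lies within $2\sqrt k\,\delta$ of $M$, and the nonzero function $g$ vanishes on $M$. Hence $\epsilon_*(q)\le2\sqrt k\,\delta\lesssim q^\beta$. ∎

Remarks on Theorem 3:

1. For $k=1$, the exponent is $\beta=\max\{1,\min\{\nu+\frac12,\,2\nu+1-r\}\}$, with no exceptional value of $r$. Setting $\nu=3/2$ gives the table in Section I.
2. For $r$ close to one, $\beta=\nu+k/2$. The function $g$ then has a zero within $O(q^{\nu+k/2})$ of each center. So the radius in [1, Lemma 1], applied in the ambient space to these centers, is $O(q^{\nu+k/2})$.

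## V. Example

The curves constructed above occur as limit cycles of plants of the form (5).

**Corollary 2.** *Let $d=2$, $k=1$, $\nu>1$ and $2\le r<2\nu$. There is $\Lambda$ such that, for every small $q$, there is $f\in C_c^\infty(\mathbb R^2)$ with the following properties. The plant*
$$\dot\xi_1=\xi_2,\qquad\dot\xi_2=-\xi_1-\xi_2+f(\xi)\tag{21}$$
*has an exponentially orbitally stable limit cycle $M\in\mathcal M(r,\Lambda)$. Some set of centers, at least $2q$ apart and within $O(q^\beta)$ of $M$, is not persistently excited by the motion on $M$.*

*Proof.* Take $g$ and $M$ from the proof of Theorem 3. No center lies on $M$, so $g$ is smooth near $M$. Both layers in (18) are symmetric under $\xi_2\mapsto-\xi_2$, so $g$ is even in $\xi_2$. Hence $w=\partial_2g/\xi_2$ extends smoothly to a neighborhood of $M$.

We claim that $w>0$ on $M$. By symmetry, $\partial_\vartheta g$ vanishes at $\vartheta=0$ and $\vartheta=\pi$. So (16) with $s=2$ gives $|\partial_\vartheta g|\lesssim N^{1-2\nu}|\sin\vartheta|$. In polar coordinates,
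$$\partial_2g=\sin\vartheta\,\partial_\rho g+\rho^{-1}\cos\vartheta\,\partial_\vartheta g.$$
Since $r\ge2$, we have $\partial_\rho g\gtrsim\delta\ge C_*N^{1-2\nu}$. For large $C_*$, it follows that $w\gtrsim\delta$ on $M$ away from the axis $\xi_2=0$. By continuity, the bound also holds on the axis.

Near $M$, define
$$f=\xi_1+\xi_2-\frac{\partial_1g+\xi_2\,g}{w},$$
and extend $f$ with a smooth cutoff. Along solutions of (21) near $M$,
$$\frac{d}{dt}g(\xi(t))=-\xi_2^2\,g(\xi(t)).$$
Thus $M$ is invariant. It contains no equilibrium, because $\partial_1g=\pm\partial_\rho g\ne0$ where $\xi_2=0$. So $M$ is a periodic orbit. Its transverse Floquet multiplier is $\exp(-\oint\xi_2^2\,dt)<1$. Finally, $g$ vanishes on $M$, so PE fails. ∎

Take $\nu=3/2$, as in [1], and $r=2$. In each period, the state passes within $O(q^2)$ of every center, far inside the balls allowed by the half-separation condition. The curvature of the cycle stays bounded as $q\to0$.

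Nevertheless, if $(\hat x,\hat f_n)$ solves the estimator equations along this cycle, then so does $(\hat x,\hat f_n+cg)$ for every real $c$. This holds for both the gradient law and the dead-zone law. The function error therefore has no ultimate bound that is independent of the initial estimate.

The plant in Corollary 2 depends on $q$. By Corollary 1, no fixed smooth cycle can behave in this way for arbitrarily small $q$. In particular, the orbit of the polynomial oscillator in [1] is smooth. For each $\theta<1$ and all small $q$, it excites every set of centers that are at least $2q$ apart and within $\theta q$ of it.

## VI. Conclusion

For Matérn kernels of order $\nu>1$, the smoothness of the invariant manifold determines how accurately the centers must be placed. On closed orbits of class $C^r$ with $r>2\nu$, the half-separation condition with a fixed margin guarantees PE at fine resolutions. Moving the centers from the orbit to an offset of order $q$ lowers the worst-case level in the RKHS norm from order $q^{2\nu+1}$ to order $q^{4\nu}$. Under a $C^r$ bound with $r<2\nu$, the tolerable offset is a higher power of $q$, which Theorem 3 determines exactly. For manifolds of dimension $k\ge2$, we have not proved sharpness when $d<2k$ or when $r=2\nu$.
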